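# Private Federated Prediction from Experts under Arbitrary Communication Schedules: Minimax Regret and Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private federated online prediction from experts when the clients communicate according to an arbitrary fixed schedule. Messages are trusted, and the clients' actions must be jointly private.

With *stochastic adversaries*, we show that a convex program over a factorization norm gives the minimax regret of every schedule up to a factor $\tilde O(\sqrt d)$, where $d$ is the number of experts. We then construct two schedules in which clients receive equally many raw losses and shared losses have equally many recipients. One attains the rate of central privacy, and the other only the rate of local privacy. The per-client regret can be polylogarithmic under the first and linear under the second.

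With *oblivious adversaries*, we determine the minimax regret of every schedule up to polylogarithmic factors, for all $d$, in both the general and the realizable setting. The answer is a Dilworth-type width of the schedule. It shows that, in this case, protecting all actions jointly costs no more than protecting each action separately. We derive explicit tight rates for periodic synchronization and for rings.

## 1 Introduction

In online prediction from experts (OPE), a player repeatedly picks one of $d$ experts and then sees the losses of all of them. Differential privacy (DP) entered this problem with Dwork et al. (2010), and its price for one player is now known up to logarithmic factors. Over $T$ rounds, the optimal regret against stochastic or oblivious adversaries is $\tilde\Theta(\sqrt T+1/\varepsilon)$ (Asi et al., 2023a, 2026). It is $\tilde\Theta(1/\varepsilon)$ when some expert has zero loss (Asi et al., 2023b).

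Gao, Huang and Yang (2024) introduced a federated version, in which $m$ clients play in parallel and collaborate through a server. They showed that collaboration can reduce the price of privacy. For example, their algorithm Fed-SVT contacts the server every $N$ rounds and has per-client regret $\tilde O(N+1/(m\varepsilon))$ in the realizable setting.

The server does two jobs in such a result. It *pools* the losses, so each decision rests on more data. It also *coordinates* the clients: they reuse one private decision, so the privacy budget of a loss is not divided among $m$ decisions. On a ring, under gossip, or with staggered synchronization, clients still pool data, but each knows a different and overlapping part of it. This raises the following question.

> *How much regret speed-up does a given communication schedule provide under DP, and is it enough for each client to hear about many losses?*

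Our contributions are as follows.

- **A characterization for stochastic adversaries.** For every schedule, the minimax regret is within a factor $\tilde O(\sqrt d)$ of the value of a convex program (Theorem 1). This is tight up to logarithms for constant $d$. No quantity that is independent of $d$ can avoid the factor $\sqrt d$.

- **Pooling without coordination can be worthless.** Suppose each client receives $k$ raw losses, each of which goes to $\Delta$ clients. If the clients form clusters, the privacy cost per round is $1/(k\varepsilon)$. On an expander it is $\sqrt{\min\{\Delta,kd\}}/(k\varepsilon)$, unless playing alone is better (Theorem 2). For large $\Delta$ this is the rate of *local* DP, although no message has to be private.

- **A characterization for oblivious adversaries.** Here coordination costs only logarithmic factors. We determine the minimax regret of every schedule (Theorems 3–5). The algorithm runs in polynomial time, satisfies pure DP, and splits the schedule into independent virtual federations. The lower bounds hold even if only each single action is private.

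Table 1 compares these results with earlier ones. Related work is discussed in Appendix A.

**Table 1: Per-client regret under DP.** All rates are capped at $T$. The quantities $\Gamma$, $\Psi$ and $w$ are defined in Sections 3 and 4.

| Adversary | Schedule | Regret | Reference |
|---|---|---|---|
| Stochastic | server | $\tilde O(\sqrt{T/m}+1/(\sqrt m\,\varepsilon))$ | Gao et al. (2024) |
| Stochastic | any, $d=O(1)$ | $\tilde\Theta(\Gamma/m)$ | Theorem 1 |
| Oblivious | one client | $\tilde\Theta(\sqrt T+1/\varepsilon)$ | Asi et al. (2026) |
| Oblivious | any | $\tilde\Theta(\Psi/m)$ | Theorems 3, 4 |
| Oblivious | server, period $N$ | $\tilde\Theta(\sqrt T+\min\{\sqrt{NT},1/\varepsilon\}+1/(m\varepsilon))$ | Corollary 1 |
| Oblivious | ring | $\tilde\Theta(\sqrt T+(T/\varepsilon)^{1/3}+1/(m\varepsilon))$ | Corollary 1 |
| Realizable | server, period $N$ | $\tilde O(N+1/(m\varepsilon))$ and $\Omega(1/(m\varepsilon))$ | Gao et al. (2024) |
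| Realizable | any | $\tilde\Theta(w_{\lceil1/\varepsilon\rceil}/m)$ | Theorem 5 |
| Realizable | server, period $N$ | $\tilde\Theta(\min\{N,1/\varepsilon\}+1/(m\varepsilon))$ | Corollary 1 |
| Realizable | ring | $\tilde\Theta(1/\sqrt\varepsilon+1/(m\varepsilon))$ | Corollary 1 |

## 2 Preliminaries

**Federated OPE.** A *slot* is a pair $v=(i,t)$ in $V=[m]\times[T]$. Put $n=mT$ and $\lambda=\lfloor\log_2n\rfloor+1$. At slot $v$, client $i$ picks $x_v\in[d]$, where $d\ge2$, and then observes $\ell_v\in[0,1]^d$. The total regret is
$$\max_{a\in[d]}\ \mathbb E\sum_{v\in V}\big(\ell_v(x_v)-\ell_v(a)\big),$$
and the per-client regret is this quantity divided by $m$.

A *stochastic* adversary draws all $\ell_v$ independently from one distribution. An *oblivious* adversary fixes them in advance. It is *realizable* if some expert has zero loss at every slot.

**Differential privacy.** Random variables $X,X'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\mathbb P(X\in O)\le e^\varepsilon\mathbb P(X'\in O)+\delta$ for every event $O$, and likewise with $X$ and $X'$ exchanged. We use the privacy notion of Gao et al. (2024, Definition 1).

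**Definition 1.** An algorithm is $(\varepsilon,\delta)$-DP if its outputs $(x_v)_{v\in V}$ on any two inputs that differ in one loss vector are $(\varepsilon,\delta)$-indistinguishable.

Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon$. We write $R^{\rm sto}$, $R^{\rm obl}$ and $R^{\rm real}$ for the minimax *total* regret of $(\varepsilon,\delta)$-DP algorithms against the three adversaries. Tildes hide factors polylogarithmic in $d$ and $n$, and in the stochastic results also in $1/\delta$.

**Communication model.** A *schedule* specifies who may send a message to whom and when, with or without servers. It is known in advance and does not depend on the losses. Messages are trusted and may have any length.

Write $u\prec v$ if $\ell_u$ can reach the client of slot $v$ before that client acts at $v$. Clients can remember and forward what they know, so $\prec$ is a strict partial order (Lamport, 1978). An algorithm is a family of maps
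$$x_v=f_v\big((\ell_u)_{u\prec v},\,\omega\big),$$
where $\omega$ is a secret random seed shared by all clients. Theorems 1, 3, 4 and 5 hold for every partial order on $V$.

## 3 Federated OPE with Stochastic Adversaries

### 3.1 Intuition behind the Algorithm

A slot can compare the experts using a weighted sum of the losses it has seen. Many slots may use the same loss, so adding independent noise at each slot wastes privacy. The shared seed lets the slots correlate their noise without communicating. The least noise needed for a weight matrix $W$ is governed by the factorization norm
$$\gamma_2(W)=\min\Big\{\max_v\|p_v\|_2\cdot\max_u\|q_u\|_2\ :\ W_{vu}=\langle p_v,q_u\rangle\text{ for all }u,v\Big\}.$$
The schedule enters by restricting which entries of $W$ may be nonzero.

### 3.2 Algorithm Design

Let $\mathcal K$ be the set of matrices $W\in\mathbb R^{V\times V}$ such that:

1. $W_{vu}=0$ unless $u\prec v$;
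2. each row has Euclidean norm at most $1$ and has sum $\rho_v(W)\ge0$;
3. $\gamma_2(W)\le\varepsilon$.

The set $\mathcal K$ is convex and compact. Define
$$\Gamma=\min_{W\in\mathcal K}\ \sum_{v\in V}\frac1{1+\rho_v(W)}.$$

> **Algorithm 1: Factor-Stoch**
> 1. Take a minimizer $W$ and write $W_{vu}=\langle p_v,q_u\rangle$ with $\|p_v\|\le1$ and $\|q_u\|\le\varepsilon$. Set $\tau=2\sqrt{d\ln(2/\delta)}$.
> 2. Use the seed to draw independent standard Gaussian vectors $g_1,\dots,g_d$.
> 3. At slot $v$, play an expert $a$ that minimizes $\sum_{u\prec v}W_{vu}\ell_u(a)+\tau\langle p_v,g_a\rangle$.

### 3.3 Theoretical Guarantees

**Theorem 1.** *For every schedule and $0<\delta\le\varepsilon/\sqrt n$,*
$$\frac{\Gamma}{128\lambda^2}\ \le\ R^{\rm sto}\ \le\ 6\sqrt{d\ln d\,\ln(2/\delta)}\ \Gamma .$$
*Factor-Stoch attains the upper bound.*

*Proof sketch.* For the lower bound, take any private algorithm and form the matrix of influences of losses on actions. The schedule gives property 1, Bessel's inequality bounds the rows, and joint privacy gives property 3. Low regret forces large row sums. The full proof is in Appendix C.1.

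### 3.4 A Separation between Schedules

Let $2\le k\le\Delta$. A *$(k,\Delta)$-exchange* consists of a set $\mathcal S\subseteq[m]$ of senders and a $k$-element set $\mathcal S_r\subseteq\mathcal S$ for each client $r$. Each sender lies in exactly $\Delta$ of these sets, including its own. After round 1, client $r$ receives the first losses of the senders in $\mathcal S_r$. There is no other communication.

The exchange is *clustered* if any two sets $\mathcal S_r$ are equal or disjoint. Clustered exchanges exist whenever $\Delta$ divides $m$. Define
$$F(x)=\min\Big\{T,\ \ \sqrt T+\frac1\varepsilon,\ \ 1+\frac T{\sqrt k}+\frac{T\sqrt x}{k\varepsilon}\Big\},\qquad \kappa=\min\{\Delta,kd\}.$$

**Theorem 2.** *Let $0<\delta\le\varepsilon/\sqrt\Delta$.*

*(i) Every $(k,\Delta)$-exchange satisfies $\Omega(F(1))\le R^{\rm sto}/m\le\tilde O(F(\kappa))$.*

*(ii) Every clustered exchange satisfies $R^{\rm sto}/m=\tilde O(F(1))$.*

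*(iii) If $\Delta$ is prime and $m=2^j\Delta^2\ge2\Delta^5/\varepsilon$ for an integer $j$, then some $(k,\Delta)$-exchange satisfies $R^{\rm sto}/m=\Omega(F(\kappa))$.*

*Proof sketch of (iii).* We use an expander in which two clients share at most one sender. Fix a sender. We can build one input on which each of its recipients sees a typical stochastic sample, but with its own best expert. Accurate recipients then leak many different coordinates of the sender's loss. To detect the leak despite the secret seed, we compare each recipient with a distant control client. Expansion bounds the variance of this comparison. The full proof is in Appendix C.2.

**Remark 1.** Take $d=2$, $\varepsilon=1/T$, $k=T^2$ and a prime $\Delta\in[k,2k]$. The clustered exchange has per-client regret $\tilde O(1)$, while the expander has $\Omega(T)$. If each client's actions only had to be private on their own, every exchange would achieve $\tilde O(F(1))$ by the exponential mechanism. The gap is therefore the price of joint privacy.

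**Remark 2.** The factor $\sqrt d$ in Theorem 1 is needed. Take $\varepsilon=1$, $T=d$, $k=d^2$, a prime $\Delta\in[d^3,2d^3]$, the least admissible $m$, and $\delta=1/\sqrt n$. The same expander has per-client regret $\tilde O(1)$ with two experts and $\Omega(\sqrt d)$ with $d$ experts.

## 4 Federated OPE with Oblivious Adversaries: General Setting

An oblivious adversary can place its informative losses where they are hardest to share. The next definition measures how much room a schedule leaves for this.

**Definition 2.** A set $A\subseteq V$ is *$s$-blind* if every $v\in A$ has fewer than $s$ predecessors in $A$. Let $w_{h,s}$ be the largest size of a union of $h$ such sets, and let $w_s=w_{1,s}$. Put
$$s_h=\Big\lceil\frac1{\varepsilon\sqrt h}\Big\rceil,\qquad \Psi=\max_{h\ge1}\frac{w_{h,s_h}}{\sqrt h}.$$

A $1$-blind set is an antichain. Thus $w_1$ is the width of Dilworth (1950), and $w_{h,1}$ is the parameter of Greene and Kleitman (1976).

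### 4.1 Lower Bound

**Theorem 3.** *For every schedule, $R^{\rm obl}\ge\Psi/32$. This holds even if we require only that each single action $x_v$ be $(\varepsilon,\delta)$-DP.*

*Proof sketch.* Split $h$ blind sets into pieces and let a fair coin choose the better expert on each piece. A slot sees too few losses of its own piece to follow the coin privately. The best expert gains from the fluctuations of the coins. See Appendix D.1.

### 4.2 Algorithm Design

An *$(h,s)$-relay* in $Q\subseteq V$ is a sequence $b_0,\dots,b_h\in Q$ such that each set $\{x\in Q:b_{j-1}\prec x\preceq b_j\}$ has at least $s$ elements. Choose $s$ elements $B_j$ from the $j$-th set. The blocks $B_1,\dots,B_h$ are disjoint, and every slot of a block precedes every slot of the later blocks.

The blocks therefore act as a *virtual federation* of $s$ clients that synchronize in each of $h$ rounds. The client at $b_j$ can serve as its server after round $j$.

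> **Algorithm 2: Fed-Peel**
>
> **Input:** block sizes $(s_h)_{h\ge1}$ and a single-client pure-DP algorithm $\mathcal A$.
> 1. Set $Q=V$.
> 2. While $Q$ contains an $(h,s_h)$-relay for some $h\ge1$, take one with the largest $h$. Record its blocks as a virtual federation and delete them from $Q$.
> 3. In each federation, with $s=s_h$, draw $u_j\in B_j$ uniformly and independently. Run a fresh copy of $\mathcal A$ with privacy parameter $s\varepsilon/2$ on $\ell_{u_1},\dots,\ell_{u_h}$. All slots of $B_j$ play its $j$-th action.
> 4. The remaining slots play expert 1.

Step 2 does not use the losses. It consists of longest-path computations and takes polynomial time. Its analysis rests on the following lemma, proved in Appendix D.2.

**Lemma 1.** *If $Q$ contains no $(h,s)$-relay, then $Q$ is a union of $2\lambda h$ sets that are $s$-blind. In particular, $|Q|\le2\lambda w_{h,s}$.*

### 4.3 Theoretical Guarantees

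We take $\mathcal A$ from Asi et al. (2026, Theorem 5). For any $\varepsilon'\in(0,1]$ and horizon $h\le n$, it is $\varepsilon'$-DP and runs in polynomial time. Its expected regret against oblivious adversaries is at most $\Lambda(\sqrt h+1/\varepsilon')$, where $1\le\Lambda\le\mathrm{polylog}(d,n)$.

**Theorem 4.** *For every schedule, Fed-Peel is $\varepsilon$-DP and has total regret at most $12\Lambda\lambda^2\Psi$. Hence $R^{\rm obl}=\tilde\Theta(\Psi)$.*

*Proof sketch.* A federation with $h$ rounds costs $O(\Lambda/\sqrt h)$ per slot. By Lemma 1, while $q$ slots remain we can find one with $\sqrt h=\Omega(q/(\lambda\Psi))$. The costs form a harmonic sum. See Appendix D.3.

**Remark 3.** Theorems 3 and 4 show that joint privacy and per-action privacy have the same minimax regret up to polylogarithmic factors. This is consistent with Theorem 2, because an oblivious adversary can make the exchanged losses uninformative.

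## 5 Federated OPE with Oblivious Adversaries: Realizable Setting

In the realizable setting a single blind set determines the regret. We run Fed-Peel with every block size equal to $s_1=\lceil1/\varepsilon\rceil$, and take $\mathcal A$ to be a sparse-vector algorithm. For $\varepsilon'\in[1/2,1]$ and horizon at most $n$, there is such an $\varepsilon'$-DP algorithm whose expected regret on realizable inputs is at most $\Lambda_0=O(\log d\,\log(dn))$, with $\Lambda_0\ge1$. This is due to Asi et al. (2023b); the bound in expectation is the case $L^\star=0$ of Li and Ye (2026, Theorem 1.1).

**Theorem 5.** *For every schedule,*
$$\frac{w_{\lceil1/\varepsilon\rceil}}{16}\ \le\ R^{\rm real}\ \le\ 6\Lambda_0\lambda^2\,w_{\lceil1/\varepsilon\rceil}.$$
*The upper bound holds with $\delta=0$. The lower bound needs only that each single action be private.*

The proof is in Appendix D.4.

## 6 Rates for Two Standard Schedules

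With a *server of period $N\le T$*, all clients share everything after rounds $N,2N,\dots$. On a *ring*, each client sends everything it knows to its two neighbours after each round.

**Corollary 1.** *Up to polylogarithmic factors, the minimax per-client regret is the minimum of $T$ and the following quantity.*

| | Realizable | Oblivious |
|---|---|---|
| Server, period $N$ | $\min\{N,1/\varepsilon\}+1/(m\varepsilon)$ | $\sqrt T+\min\{\sqrt{NT},1/\varepsilon\}+1/(m\varepsilon)$ |
| Ring | $1/\sqrt\varepsilon+1/(m\varepsilon)$ | $\sqrt T+(T/\varepsilon)^{1/3}+1/(m\varepsilon)$ |

The proof is in Appendix E.

**Remark 4.** The additive $N$ in the bound for Fed-SVT is thus necessary for all $N\le1/\varepsilon$. Without privacy there is no such term, since each client can achieve $O(\log d)$ alone.

**Remark 5.** Gao et al. (2024, Theorem 2) state a per-client lower bound of $\Omega(\min\{\log d/\varepsilon,T\})$ against oblivious adversaries for every $m$. This bound does not hold under Definition 1. For $N=1$, $d=2$ and $m=T=1/\varepsilon$, Corollary 1 gives $\tilde O(\sqrt T)$. Their reduction copies one loss to all $m$ clients, so changing that loss changes $m$ records. Their non-private bound $\Omega(\sqrt{T\log d})$ is unaffected.

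## 7 Conclusions

We determined the value of an arbitrary communication schedule for private prediction from experts. Against oblivious adversaries it is given by the sizes of blind sets, and coordination is nearly free. Against stochastic adversaries the pattern of overlaps matters, and it can force local-privacy rates on fully trusted clients.

Several questions remain open. For large $d$, our stochastic bounds match for the exchanges of Theorem 2(ii) and (iii), but leave a $\sqrt d$ gap for general schedules. The general stochastic upper bounds use $\delta>0$. We have not optimized logarithmic factors, and our algorithms need to know the schedule in advance.

## Appendix A: Related Work

**Private OPE.** The closest work is Gao et al. (2024), which treats a server with doubling or periodic synchronization. We use the single-client algorithms of Asi et al. (2023b, 2026) as black boxes. Achddou et al. (2024) give private upper bounds for multitask learning on a graph. We know of no earlier characterization of private regret for general schedules.

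**Delays and networks without privacy.** Running independent copies of a learner, and proving lower bounds with blocks of equal losses, go back to Weinberger and Ordentlich (2002). Cesa-Bianchi et al. (2020) use clique covers and independent sets, and Hsieh et al. (2022) allow general asynchronous feedback. The preprint arXiv:2612.33697 studies feedback given by an acyclic graph and shows that its degrees do not determine the regret. For $\varepsilon=1$, Theorems 3–5 reduce to classical chain decompositions. Their new content is the dependence on $\varepsilon$.

**Untrusted communication.** Polynomial dependence on $d$ is known when the messages themselves must be private (Ullman, 2018; Duchi and Rogers, 2019; Zhang et al., 2024). Trust graphs (Ghazi et al., 2024) and correlated noise (Allouah et al., 2024) relax that requirement. Theorem 2 places no privacy requirement on messages.

**Lower-bound techniques.** Factor-Stoch is a factorization mechanism (see Edmonds et al., 2020). Extracting a factorization from the covariance of a private output follows Nikolov and Tang (2024), who treat unbiased estimators. Here the algorithm is arbitrary, and the schedule constrains the matrix. Our influence arguments are fingerprinting arguments (Bun et al., 2014; Steinke and Ullman, 2017).

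**Partial orders.** The first step of Lemma 1, applying Mirsky's theorem to an auxiliary order, is taken from Fox and Pham (2024, Lemma 6); see also Fox (2006). Their lemma yields a set $Q'$ with degrees $O(\sqrt{|Q'|s})$. We need degrees below $s$, and obtain them by a dyadic counting argument.

## Appendix B: Background on Differential Privacy

We use the following standard facts (Dwork and Roth, 2014).

- Adding Gaussian noise of standard deviation $2L\sqrt{\ln(2/\delta)}/\varepsilon$ to each coordinate of a statistic with $\ell_2$-sensitivity $L$ is $(\varepsilon,\delta)$-DP.
- The composition of $\Delta$ mechanisms, each $\varepsilon/\sqrt{8\Delta\ln(2/\delta)}$-DP, is $(\varepsilon,\delta)$-DP.
- On $k$ independent losses, the $\varepsilon'$-DP exponential mechanism returns an expert whose expected excess mean loss is $O(\sqrt{\log d/k}+\log d/(k\varepsilon'))$.

Indistinguishable variables have total variation distance at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Mixtures of indistinguishable pairs, with common weights, are indistinguishable.

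**Lemma 2.** *If $X,X'\in[-b,b]$ are $(\varepsilon,\delta)$-indistinguishable, then $|\mathbb EX-\mathbb EX'|\le2\varepsilon\,\mathbb E|X'|+2\delta b$.*

*Proof.* Integrating tail probabilities gives $\mathbb EX_+\le e^\varepsilon\mathbb EX'_++\delta b$ and $\mathbb EX_-\ge e^{-\varepsilon}\mathbb EX'_--\delta b$. Subtract, and use $1-e^{-\varepsilon}\le e^\varepsilon-1\le2\varepsilon$. Negating both variables gives the other direction. ∎

**Lemma 3.** *Let $(z_u)$ be independent signs with mean $\theta$, where $|\theta|\le1/2$. Let $Y\in[-1,1]$ be a function of these signs and of independent randomness. Define the influences*
$$I_u=\tfrac12\big(\mathbb E[Y\mid z_u=1]-\mathbb E[Y\mid z_u=-1]\big).$$
*Then $\frac{d}{d\theta}\mathbb EY=\sum_uI_u$ and $\sum_uI_u^2\le4/3$. If $Y$ is $(\varepsilon,\delta)$-DP in the signs, then any $j$ influences sum to at most $2\min\{\sqrt j,j\varepsilon\}$.*

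*Proof.* The expectation $\mathbb EY$ is affine in the mean of each sign, with slope $I_u$. The variables $(z_u-\theta)/\sqrt{1-\theta^2}$ are orthonormal, and their inner products with $Y$ are $\sqrt{1-\theta^2}\,I_u$. Bessel's inequality gives the second claim. The last claim follows from Cauchy–Schwarz and from $|I_u|\le2\varepsilon$, which is the total variation bound. ∎

## Appendix C: Proofs for Stochastic Adversaries

### C.1 Proof of Theorem 1

**Upper bound.** All actions are functions of $(\sum_uq_u\ell_u(a)+\tau g_a)_{a\in[d]}$. The noiseless statistic has sensitivity at most $\varepsilon\sqrt d$, so the algorithm is $(\varepsilon,\delta)$-DP.

Let $\mu$ be the mean loss vector and $a^\star$ its minimizer. The score of expert $a$ at slot $v$ is $\rho_v\mu(a)+\xi_a$. Here $\xi_a$ is centered and sub-Gaussian with variance proxy $1/4+\tau^2\le2\tau^2$. Therefore
$$\rho_v\,\mathbb E[\mu(x_v)-\mu(a^\star)]\le\mathbb E[\xi_{a^\star}-\xi_{x_v}]\le\mathbb E\max_a(-\xi_a)\le2\tau\sqrt{\ln d}.$$
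The excess loss is also at most $1\le\tau\sqrt{\ln d}$. Hence it is at most $3\tau\sqrt{\ln d}/(1+\rho_v)$ in expectation. Summing over $v$ gives the bound.

**Lower bound.** Fix a private algorithm with regret at most $R$. Let $z_u$ be independent signs with mean $\theta$. Give expert 1 the loss $(1-z_u)/2$ and all other experts the loss $(1+z_u)/2$. Put $y_v=1$ if $x_v=1$, and $y_v=-1$ otherwise.

Fix $\alpha\in(0,1/2]$ and draw $\theta$ uniformly from $[-\alpha,\alpha]$. Let $M_{vu}$ be the influence of $z_u$ on $y_v$, averaged over $\theta$. Then $M_{vu}=0$ unless $u\prec v$. By Lemma 3 and convexity, each row of $M$ has norm at most $\sqrt{4/3}$.

*Step 1: $\gamma_2(M)\le4\varepsilon$.* Let $\Sigma=\mathbb E[yy^\top]$ and $H=(\Sigma+I)/2$. The matrix $H$ is positive definite with unit diagonal.

Fix $u$ and $c\in\mathbb R^V$. Let $X=\langle c,y\rangle$, and let $X_\pm$ be the same variable with $z_u$ overwritten by $\pm1$. Each $X_\pm$ is indistinguishable from $X$, and $\langle c,M_{\cdot u}\rangle=\frac12(\mathbb EX_+-\mathbb EX_-)$. Since $\delta\|c\|_1\le\varepsilon\|c\|_2$, Lemma 2 gives
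$$|\langle c,M_{\cdot u}\rangle|\le2\varepsilon\sqrt{c^\top\Sigma c}+2\varepsilon\|c\|_2\le4\varepsilon\sqrt{c^\top Hc}.$$
So $q_u=H^{-1/2}M_{\cdot u}$ has norm at most $4\varepsilon$. The vectors $p_v=H^{1/2}e_v$ have unit norm and satisfy $M_{vu}=\langle p_v,q_u\rangle$.

*Step 2: most row sums are large.* Lemma 3 gives $\rho_v(M)=(\mathbb E_\alpha y_v-\mathbb E_{-\alpha}y_v)/(2\alpha)$. The excess losses of slot $v$ at $\theta=\alpha$ and at $\theta=-\alpha$ are nonnegative, and their sum is
$$\tfrac\alpha2(1-\mathbb E_\alpha y_v)+\tfrac\alpha2(1+\mathbb E_{-\alpha}y_v)=\alpha\big(1-\alpha\rho_v(M)\big).$$
These sums total at most $2R$. So at most $4R/\alpha$ slots have $\rho_v(M)<1/(2\alpha)$.

*Step 3: combining scales.* Let $M^{(j)}$ be the matrix for $\alpha=2^{-j}$, with rows of negative sum replaced by zero. Then $M^{(j)}/4\in\mathcal K$, so $W=\frac1{4\lambda}\sum_{j=1}^\lambda M^{(j)}$ lies in $\mathcal K$.

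Let $j(v)$ be the least $j\ge1$ with $\rho_v(M^{(j)})<2^{j-1}$. Row sums are at most $\sqrt{4n/3}<2^\lambda$, so $j(v)\le\lambda+1$. If $j(v)\ge2$, then $\rho_v(W)\ge2^{j(v)-2}/(4\lambda)$. In all cases, $1/(1+\rho_v(W))\le16\lambda2^{-j(v)}$.

By Step 2, at most $4R\,2^j$ slots have $j(v)=j$. Hence $\Gamma\le64\lambda(\lambda+1)R\le128\lambda^2R$. ∎

### C.2 Proof of Theorem 2

**Upper bounds.** The bound $T$ is trivial. Clients that play alone achieve $\tilde O(\sqrt T+1/\varepsilon)$ with the algorithm of Section 4.3. In each of the following strategies, a client picks one expert after round 1 and keeps it.

- In a clustered exchange, each cluster runs one $\varepsilon$-DP exponential mechanism on its $k$ losses. Different clusters use disjoint losses. This proves (ii).
- In any exchange, each client can run its own exponential mechanism with parameter $\varepsilon/\sqrt{8\Delta\ln(2/\delta)}$. Each loss is used $\Delta$ times. The excess loss per round is $\tilde O(1/\sqrt k+\sqrt\Delta/(k\varepsilon))$.
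- Alternatively, each sender adds Gaussian noise of standard deviation $2\sqrt{d\ln(2/\delta)}/\varepsilon$ to its loss. Each client minimizes the average of the noisy losses it receives. The excess loss per round is $\tilde O(\sqrt{kd}/(k\varepsilon))$.

The last two strategies give the upper bound in (i).

**The expander.** Let $B$ be the sender-by-client incidence matrix, so $B_{ir}=1$ exactly when $i\in\mathcal S_r$.

**Lemma 4.** *For prime $\Delta$ and $m=2^j\Delta^2$, there is a $(k,\Delta)$-exchange in which two clients share at most one sender and $\|By\|\le2\sqrt\Delta\,\|y\|$ for all $y\perp\mathbf 1$.*

*Proof.* Start with senders $\{0,\dots,k-1\}\times\mathbb F_\Delta$ and clients $\mathbb F_\Delta^2$. Join the client $(b,c)$ to the senders $(i,b+ci)$. This graph has degrees $k$ and $\Delta$ and has no 4-cycle. The matrix $BB^\top$ has diagonal blocks $\Delta I$ and all-ones blocks elsewhere. Its eigenvalues are $k\Delta$ (once), $\Delta$ and $0$. So the norm bound holds.

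Marcus et al. (2015) prove that every $(k,\Delta)$-biregular bipartite graph has a 2-lift whose new eigenvalues are at most $\sqrt{k-1}+\sqrt{\Delta-1}$ in absolute value. Apply this $j$ times. Lifts preserve degrees and create no 4-cycle.

Finally, since $\Delta\ge k$, Hall's theorem matches the senders to distinct adjacent clients. Identify each sender with its matched client. ∎

**The hard distributions.** Let $\ell_u=(\mathbf 1-z_u)/2$ with $z_u\in\{\pm1\}^d$. Under $P_{a,\theta}$ the coordinates are independent, coordinate $a$ has mean $\theta$, and the others have mean $0$. Write $P_0$ for the uniform distribution.

The *view* of client $r$ consists of its own slots and the slots $(i,1)$ with $i\in\mathcal S_r$. It contains $k$ shared slots and at most $T$ others. It meets at most $k\Delta$ views, including itself.

Fix a private algorithm. Let $Y_r^a$ be the fraction of rounds in which $r$ plays $a$. This is a function of $\omega$ and of the losses in the view of $r$. Let $I_{ru}(a,\theta)$ be the influence of $z_u(a)$ on $Y_r^a$ under $P_{a,\theta}$. Equivalently, $I_{ru}(a,\theta)=\mathbb E[Y_r^a\,z_u(a)]$ when $z_u\sim P_0$ and all other slots follow $P_{a,\theta}$.

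**Lemma 5.** *Consider the exchange of Lemma 4 with $m\ge2\Delta^5/\varepsilon$, and let $\theta\in[0,1/2]$. Let $\bar I$ be the average of $I_{r,(i,1)}(a,\theta)$ over all experts $a$ and all pairs with $i\in\mathcal S_r$. Then $\bar I\le7\varepsilon/\sqrt\kappa$.*

*Proof.* Draw the following independently:

- the seed $\omega$ and two vectors $z,z'\sim P_0$;
- a uniform sender $i$, with recipients $r_1,\dots,r_\Delta$ and first slot $u=(i,1)$;
- uniform labels $a_1,\dots,a_\Delta\in[d]$;
- uniform control clients $c_1,\dots,c_\Delta$.

Let $U_j$ be the value of $Y_{r_j}^{a_j}$ computed from $\omega$, from $z_u=z$, and from fresh $P_{a_j,\theta}$ samples in the rest of the view. Let $U'_j$ be the value of $Y_{c_j}^{a_j}$ computed from $\omega$ and from fresh $P_{a_j,\theta}$ samples in the whole view. Put $D_j=U_j-U'_j\in[-1,1]$ and
$$X=\frac1\Delta\sum_jD_j\,z(a_j),\qquad X'=\frac1\Delta\sum_jD_j\,z'(a_j).$$
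The controls' values are independent of $z$, so $\mathbb EX=\bar I$.

*Step 1: privacy.* Let $\mathcal G$ be the event that the controls' views are disjoint from one another and from the recipients' views. A union bound over at most $2\Delta^2$ pairs gives $\mathbb P(\mathcal G^c)\le2k\Delta^3/m\le\varepsilon/\Delta$.

Condition on everything except $\omega,z,z'$, and suppose $\mathcal G$ holds. The recipients' views meet only in $u$. Hence $z$ and the fresh samples extend to a single input, and $(D_j)_j$ is a function of the algorithm's output on that input. Replacing $z_u=z$ by $z'$ gives a neighbouring input. So $X$ is indistinguishable from $\frac1\Delta\sum_jD_j(\omega,z')z(a_j)$. The latter variable has the same conditional law as $X'$, and it has mean zero.

Apply Lemma 2 on $\mathcal G$ and use $X\le1$ elsewhere. This gives
$$\bar I\le2\varepsilon\sqrt{\mathbb EX'^2}+2\delta+\varepsilon/\Delta.\tag{1}$$

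*Step 2: separating the labels.* Let $\mathbb E^a$ denote expectation given that all labels equal $a$. Bars denote averages over $j$. The law of $(D_j,D_l)$ depends on the labels only through $a_j$ and $a_l$. Therefore
$$\mathbb EX'^2=\frac1{\Delta^2}\sum_{j,l}\mathbb E\big[D_jD_l\mathbf 1\{a_j=a_l\}\big]\le\frac1\Delta+\frac1{d^2}\sum_a\mathbb E^a[\bar D^2].\tag{2}$$

*Step 3: $\mathbb E^a[\bar D^2]\le3/k$.* Consider an ordinary run with all slots drawn from $P_{a,\theta}$. Let $y=(Y_r^a)_r$, let $\hat y$ be the mean of its entries, and let $\nu(\omega)=\mathbb E[\hat y\mid\omega]$.

Since $y\in[0,1]^m$, Lemma 4 gives $\|B(y-\hat y\mathbf 1)\|^2\le4\Delta\cdot m/4$. There are $mk/\Delta$ senders. So, over a uniform sender $i$, the quantity $(By)_i/\Delta$ has mean $\hat y$ and variance at most $1/k$.

Given $\omega$, clients with disjoint views are independent. Hence $\mathbb E(\hat y-\nu)^2\le k\Delta/(4m)\le1/(4k)$. Together these give
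$$\mathbb E\big((By)_i/\Delta-\nu\big)^2\le\frac5{4k}.$$

Under $\mathbb E^a$, the average $\bar U$ is generated in the same way as $(By)_i/\Delta$, except that $z_u$ follows $P_0$. The density ratio $P_0/P_{a,\theta}$ is at most $2$. So $\mathbb E^a(\bar U-\nu)^2\le5/(2k)$.

Given $\omega$, the $U'_j$ are independent, lie in $[0,1]$, have mean $\nu(\omega)$, and are independent of $\bar U$. Thus $\mathbb E^a[\bar D^2]\le5/(2k)+1/(4\Delta)\le3/k$.

Now (2) gives $\mathbb EX'^2\le1/\Delta+3/(kd)\le4/\kappa$. Substituting this and $\delta\le\varepsilon/\sqrt\Delta$ in (1) proves the lemma. ∎

**Lower bounds.** Let $x=\kappa$ for the expander in (iii), and $x=1$ for an arbitrary exchange. Let $\phi(\theta)$ be the average of $\mathbb E_{a,\theta}Y_r^a$ over $r$ and $a$. Then $\phi(0)=1/d\le1/2$.

Bound the influences of the unshared slots by Lemma 3. Bound those of the shared slots by Lemma 3 and, for the expander, also by Lemma 5. For $\theta\in[0,1/2]$ we obtain
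$$\phi'(\theta)\le J:=2\min\{\sqrt T,\varepsilon T\}+\min\{2\sqrt k,\ 7k\varepsilon/\sqrt x\}.$$
Take $\alpha=\min\{1/2,1/(4J)\}$, so that $\phi(\alpha)\le3/4$. Averaged over $a$, the per-client regret under $P_{a,\alpha}$ is
$$\frac{\alpha T}2\big(1-\phi(\alpha)\big)\ge\frac{\alpha T}8=\Omega\Big(\min\Big\{T,\ \sqrt T+\frac1\varepsilon,\ \frac T{\sqrt k}+\frac{T\sqrt x}{k\varepsilon}\Big\}\Big).$$
Under $P_{a,1}$ with uniform $a$, the first round alone costs at least $1/4$ per client. The two bounds together give $\Omega(F(x))$. ∎

## Appendix D: Proofs for Oblivious Adversaries

**Lemma 6.** *For every integer $c\ge1$, an $s$-blind set can be split into $c$ pieces so that each slot has at most $(s-1)/c$ predecessors in its own piece.*

*Proof.* Process the slots along a linear extension of $\prec$. Put each slot in the piece that contains the fewest of its predecessors. ∎

### D.1 Proof of Theorem 3

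Fix $h$, and let $A$ be a union of $h$ sets that are $s_h$-blind, with $|A|=w_{h,s_h}$. We may take these sets to be disjoint. Lemma 6 with $c=32$ partitions $A$ into pieces $A_1,\dots,A_{32h}$.

Draw independent uniform signs $\sigma_j$. On $A_j$, give expert 1 the loss $(1-\sigma_j)/2$ and all other experts the loss $(1+\sigma_j)/2$. Outside $A$ all losses are zero. Let $y_v=1$ if $x_v=1$, and $y_v=-1$ otherwise. The regret, averaged over the signs, is
$$\frac12\Big(\mathbb E\Big|\sum_j\sigma_j|A_j|\Big|-\sum_j\sum_{v\in A_j}\mathbb E[\sigma_jy_v]\Big).$$

Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) and Cauchy–Schwarz bound the first term below by $|A|/(8\sqrt h)$.

For $v\in A_j$, flipping $\sigma_j$ changes at most $(s_h-1)/32$ of the losses visible at $v$. Each change moves the law of $x_v$ by at most $2\varepsilon$ in total variation. Hence $\mathbb E[\sigma_jy_v]\le\varepsilon(s_h-1)/16\le1/(16\sqrt h)$.

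Some choice of signs therefore forces regret at least $|A|/(32\sqrt h)$. Maximize over $h$. ∎

### D.2 Proof of Lemma 1

For $u,v\in Q$, write $u\ll v$ if $|\{x\in Q:u\prec x\preceq v\}|\ge s$. This is a strict partial order. By assumption it has no chain of $h+1$ elements. By Mirsky (1971), $Q$ is a union of $h$ antichains of $\ll$. It suffices to split one such antichain $Z$ into $2\lambda$ sets that are $s$-blind.

For $v\in Z$, let $D(v)=\{x\in Z:x\preceq v\}$. Partition $Z$ into the classes
$$Z_i=\{v\in Z:2^i\le|D(v)|<2^{i+1}\},\qquad 0\le i<\lambda.$$
Fix $v\in Z_i$ and let $p=|Z_i\cap D(v)|$. We count the pairs $(x,u)\in Z\times Z_i$ with $x\preceq u\preceq v$.

Each of the $p$ choices of $u$ gives at least $2^i$ pairs. Each $x\in D(v)$ gives at most $s$ pairs, because $x\ll v$ fails. Therefore
$$p\,2^i\le s\,|D(v)|<s\,2^{i+1}.$$
So $p\le2s-1$, and $v$ has at most $2s-2$ predecessors in $Z_i$. Lemma 6 with $c=2$ splits $Z_i$ into two $s$-blind sets. ∎

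### D.3 Proof of Theorem 4

The next lemma is the usual amplification by subsampling (Kasiviswanathan et al., 2011), applied within each block.

**Lemma 7.** *Consider a virtual federation with $h$ blocks of size $s\le\lceil1/\varepsilon\rceil$. Step 3 of Fed-Peel is $\varepsilon$-DP on it. Its expected regret against any fixed expert is at most $s$ times the regret bound of $\mathcal A$ for horizon $h$ and privacy parameter $s\varepsilon/2$.*

*Proof.* Put $\varepsilon'=s\varepsilon/2\le1$. Suppose the inputs differ at $u\in B_j$. Fix an event and the samples from the other blocks. Consider the probability of the event when $\mathcal A$ receives, at step $j$, one of the $s$ losses of $B_j$ or the altered loss.

These $s+1$ probabilities are within a factor $e^{\varepsilon'}$ of one another. Let $\pi$ be the smallest. Under the two inputs, the probabilities of the event are both at least $\pi$, and they differ by at most $(e^{\varepsilon'}-1)\pi/s\le\varepsilon\pi$. This proves privacy.

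The $j$-th action $x^{(j)}$ of $\mathcal A$ is independent of $u_j$. For every expert $a$, therefore,
$$\mathbb E\sum_j\sum_{v\in B_j}\big(\ell_v(x^{(j)})-\ell_v(a)\big)=s\,\mathbb E\sum_j\big(\ell_{u_j}(x^{(j)})-\ell_{u_j}(a)\big).$$
Given the samples, $\mathcal A$ faces an oblivious sequence. That sequence is realizable if the original input is. ∎

The action $x^{(j)}$ uses only losses from earlier blocks, so Fed-Peel respects the schedule. The federations use disjoint losses and independent randomness, so Fed-Peel is $\varepsilon$-DP.

By Lemma 7, a federation with $h$ blocks has regret at most $\Lambda(s_h\sqrt h+2/\varepsilon)\le3\Lambda s_h\sqrt h$. This is $3\Lambda/\sqrt h$ per slot.

Suppose the federation was chosen when $|Q|=q$. By the maximality of $h$, the set $Q$ contained no $(h+1,s_{h+1})$-relay. Lemma 1 gives
$$q\le2\lambda w_{h+1,s_{h+1}}\le2\lambda\Psi\sqrt{2h}.$$
So each slot of the federation costs at most $6\sqrt2\,\Lambda\lambda\Psi/q$.

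List all slots in order of deletion, with the undeleted slots last. A slot deleted when $|Q|=q$ is among the last $q$ in the list. The values $1/q$ therefore sum to at most $\sum_{j\le n}1/j\le\lambda$.

At termination there is no $(1,s_1)$-relay, so at most $2\lambda w_{s_1}\le2\lambda\Psi$ slots remain. The total regret is at most $6\sqrt2\,\Lambda\lambda^2\Psi+2\lambda\Psi\le12\Lambda\lambda^2\Psi$. ∎

### D.4 Proof of Theorem 5

Let $s=\lceil1/\varepsilon\rceil$.

**Lower bound.** Split a largest $s$-blind set into four pieces by Lemma 6, and keep the largest piece $A$. Use the losses of Appendix D.1 on $A$ with a single sign $\sigma$, and zero losses elsewhere. Both possible inputs are realizable.

For $v\in A$ we have $\mathbb E[\sigma y_v]\le2\varepsilon(s-1)/4\le1/2$. So $v$ has expected loss at least $1/4$. The regret is at least $|A|/4\ge w_s/16$.

**Upper bound.** Here $s\varepsilon/2\in[1/2,1]$. By Lemma 7, the algorithm is private and a federation with $h$ blocks costs at most $\Lambda_0/h$ per slot.

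If the federation was chosen when $|Q|=q$, then Lemma 1 gives $q\le2\lambda(h+1)w_s\le4\lambda hw_s$. So each of its slots costs at most $4\Lambda_0\lambda w_s/q$. At most $2\lambda w_s$ slots remain at termination. Summing as in Appendix D.3 gives $4\Lambda_0\lambda^2w_s+2\lambda w_s\le6\Lambda_0\lambda^2w_s$. ∎

## Appendix E: Proof of Corollary 1

We write $\asymp$ for equality up to absolute constants. Any $s$ slots form an $s$-blind set, so $\min\{n,hs\}\le w_{h,s}\le\min\{n,hw_s\}$ for every schedule. Also, $s_h\asymp1+1/(\varepsilon\sqrt h)$.

**Server of period $N$.** Put $b=\min\{N,s\}$. An $s$-blind set has at most $mb$ slots in the last period that it meets, and fewer than $s$ slots before that period.

Conversely, the slots of all clients in $b$ consecutive rounds of one period form an $s$-blind set. There are at least $\lfloor T/N\rfloor\lfloor N/b\rfloor\ge T/(4b)$ disjoint sets of this kind. Hence
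$$w_{h,s}\asymp\min\{n,\ h(m\min\{N,s\}+s)\}.$$
Taking $h=1$ and $s=s_1$ gives the realizable rate. Moreover,
$$\frac\Psi m\asymp\max_h\ \min\Big\{\frac T{\sqrt h},\ \sqrt h+\min\Big\{N\sqrt h,\frac1\varepsilon\Big\}+\frac1{m\varepsilon}\Big\}.$$
Up to constants, we may maximize for the three summands separately. The choices $h=T$, $h=\lceil T/N\rceil$ and $h=1$ are optimal up to constants. They give $\sqrt T$, $\min\{\sqrt{NT},1/\varepsilon\}$ and $\min\{T,1/(m\varepsilon)\}$.

**Ring.** Here $(i,t)\prec(i',t')$ exactly when $t<t'$ and the cyclic distance between $i$ and $i'$ is at most $t'-t$.

Cut the ring into at most $m/\sqrt s+1$ arcs, each with at most $b=\lceil\sqrt s\rceil$ clients. Given an $s$-blind set, take one of its latest slots in an arc. Every slot of that arc that is at least $b$ rounds earlier precedes it. So the set has at most $b^2+s\le5s$ slots in each arc.

Conversely, the slots of all clients in $b'=\min\{T,\lfloor\sqrt s\rfloor\}$ consecutive rounds form an $s$-blind set, since each has at most $b'^2-1$ predecessors among them. There are at least $T/(2b')$ disjoint sets of this kind. Hence
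$$w_{h,s}\asymp\min\{n,\ h(m\sqrt s+s)\}.$$
This gives the realizable rate, and
$$\frac\Psi m\asymp\max_h\ \min\Big\{\frac T{\sqrt h},\ \sqrt h+\frac{h^{1/4}}{\sqrt\varepsilon}+\frac1{m\varepsilon}\Big\}.$$
The first and last summands are handled as before. For the middle one, $h=\lceil(T^2\varepsilon)^{2/3}\rceil$ is optimal up to constants and gives $\min\{T,(T/\varepsilon)^{1/3}\}$. Theorems 3–5 now give the corollary. ∎
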